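# The Price of Indivisible Passengers in Line Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much reward a bus line plan can lose because passengers cannot be split between buses. We work in the Line Planning with Resource Constraints model of Jiang, Averbakh, and Samaranayake, whose rounding scheme bounds the loss by a $1/e$ fraction. We determine the worst-case loss up to an absolute constant, jointly in the bus capacity $C$, the number $n$ of arcs per line, and the ratio $R$ between the largest and smallest positive reward. With $h=\min\{C,\log_2 2n,\log_2 2CR\}$, it is

$$\Theta\!\left(\frac1C\min\Big\{h,\ \sqrt{h\,(1+\ln(C/h))}\Big\}\right).$$

For ridership maximization on lines of any length this is $\Theta(\log C/C)$. The upper bound is attained by a randomized polynomial-time algorithm that keeps every bus on its line and violates no constraint. The lower bound needs only two buses. The same algorithm improves the approximation ratio for throughput maximization on $m$ identical machines from $1-O(\sqrt{\log m/m})-\epsilon$ to $1-O(\log m/m)$.

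## 1 Introduction

A line plan specifies which route each bus operates and which passengers it carries. The first decision is discrete. The second is often modeled by continuous flows (Borndörfer et al. 2007), which removes most of the integer variables. Jiang et al. (2023) instead require whole passengers in their model of *Line Planning with Resource Constraints* (LPRC). They obtain the ratio $1-1/e$ without line costs and prove it tight. Their hard instances, however, are hard only because of the choice of lines. This raises a separate question: **how much does it cost that passengers are indivisible?** Existing methods do not settle it, for three reasons.

First, **configuration rounding does not benefit from large capacities**. When buses sample their passenger sets independently, many passengers can be offered several seats while others are offered none. The guarantee stays at $1-1/e$.

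Second, **independent rounding of passengers creates large fluctuations**. The load of a bus of capacity $C$ then varies by order $\sqrt C$, which suggests a relative loss of order $1/\sqrt C$.

Finally, **small overloads need not be cheap to remove**. Discrepancy methods keep overloads small on short lines. On a long line, one trip may cross many overloaded arcs, and rewards may differ widely between trips.

### 1.1 Summary of Contributions

First, we give a **tight bound on the price of indivisibility** for all values of $C$, $n$ and $R$ (Theorem 3.2). Table 1 lists the main regimes. A loss of order $1/\sqrt C$ occurs only when both the length of the lines and the spread of the rewards are exponential in $C$.

| Setting | Worst-case relative loss |
|---|---|
| $R\le C^{O(1)}$ (including ridership), lines of any length | $\Theta(\log C/C)$ |
| $2\le n\le C^{O(1)}$, any rewards | $\Theta(\log n/C)$ |
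| $\min\{n,R\}=2^h$ with $\log_2C\le h\le C$ | $\Theta\big(\sqrt{h(1+\ln(C/h))}/C\big)$ |
| No restriction | $\Theta(1/\sqrt C)$ |

*Table 1: The price of indivisibility for $C\ge2$.*

Second, we develop a **rounding algorithm that attains the bound**. Its load errors are sub-Gaussian with variance $O(\log n)$, whatever the capacity. To remove the overloads, we sort the passengers on board into layers by boarding time and correct the error of each layer using the layers that boarded later.

Finally, we obtain **improved approximation ratios** for LPRC with expensive lines and for throughput maximization on many machines (Section 6).

### 1.2 Paper Organization

Section 2 discusses earlier work. Section 3 gives the model and the main theorem. Section 4 rounds an allocation while allowing overloads, and Section 5 removes them. Section 6 treats bounded reward spread and the applications, and Section 7 concludes. The appendices contain the lower bound and two deferred proofs.

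## 2 Related Work

**Transit Line Planning.** Schmidt and Schöbel (2024) survey the field. Périvier et al. (2021) and Jiang et al. (2023) give approximation algorithms with integral passengers, building on the separable assignment algorithm of Fleischer et al. (2011). Applied to fixed lines, their rounding retains a $1-1/e$ fraction of the fractional reward. We know of no earlier tight bound in terms of capacity.

**Interval Selection and Throughput Maximization.** Allocating passengers to fixed lines is a form of job interval selection (Chuzhoy et al. 2006), with seats as machines. The closest earlier result is that of Im et al. (2020), who obtain the ratio $1-O(\sqrt{\log m/m})-\epsilon$ for throughput maximization on $m$ machines. For unweighted jobs and arbitrary $m$, Armbruster et al. (2026) obtain $3/4-\epsilon$ and Cherniavskii et al. (2026) obtain $11/12-\epsilon$. The latter work uses the algorithm of Im et al. when $m$ is large.

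**Discrepancy and Iterated Rounding.** Several of our tools come from this area.

- Section 4 builds on the method of Beck and Fiala (1981) and on the regrouping argument by which Bohus (1990) bounds the discrepancy of a few permutations by $O(\log n)$. Lemma 4.2(a) is essentially that argument.
- A root-mean-square bound of order $\sqrt{\log n}$ for permutations follows from work of Spencer, Srinivasan, and Tetali; see Franks (2018). Bansal (2019) gives a general method for adding concentration to iterated rounding.
- Rounding one binary digit at a time is due to Lovász et al. (1986). Bansal et al. (2022) apply it to scheduling.
- Our lower bound adapts the tree examples of Hoffman (see Matoušek 1999) and Pálvölgyi (2010).

The main new ingredients are the local variance bounds in Lemma 4.2(b) and (c), the layered correction of Section 5, and the weighted lower bound that matches it.

## 3 Problem Formulation

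In LPRC, each bus $b$ has an integer capacity $C_b$ and operates at most one line from its candidate set. A line is a directed path. The selected lines must respect $K$ resource limits. Each origin-destination (OD) pair $p$ has an integer demand $d_p$. If bus $b$ on line $l$ can serve $p$, then each such passenger occupies a fixed nonempty sub-path of $l$ and yields a reward $v_{b,l,p}>0$. The objective is the total reward.

Suppose the lines are fixed, and number the arcs of the line of bus $b$ as $1,\dots,n_b$. An *option* is a pair $a=(b,p)$ such that $b$ can serve $p$. It has a reward $v_a$ and an interval of arcs $I_a$. Let $A_b$ and $A_p$ be the sets of options of $b$ and of $p$. An *allocation* is a vector $x\ge0$ indexed by options. It is *feasible* if

$$\sum_{a\in A_p}x_a\le d_p\quad\forall p,\qquad\qquad \sum_{a\in A_b:\,e\in I_a}x_a\le C_b\quad\forall b,\ e\in[n_b].\tag{3.1}$$

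Write $V_b(x)=\sum_{a\in A_b}v_ax_a$ and $V(x)=\sum_bV_b(x)$. Let $\mathrm{OPT}$ be the optimum of LPRC, in which $x$ is integral. Let $\mathrm{OPT}_f$ be the optimum when lines are still chosen integrally but $x$ may be fractional.

**Definition 3.1.** A *$(C,n,R)$-instance* has all capacities at least $C$, at most $n$ arcs on each line, and all positive rewards within a factor $R$ of each other. The *price of indivisibility* $\pi(C,n,R)$ is the supremum of $1-\mathrm{OPT}/\mathrm{OPT}_f$ over such instances with $\mathrm{OPT}_f>0$.

For $C,h\ge1$, define

$$\Phi(C,h)=\begin{cases}\min\big\{h,\sqrt{h(1+\ln(C/h))}\big\}&h\le C,\\[2pt] \sqrt C&h>C.\end{cases}$$

Then $1\le\Phi(C,h)\le\min\{h,\sqrt C\}$, and $\Phi$ is nondecreasing in $h$. Moreover, $\Phi/h$ is nonincreasing in $h$ and $\Phi^2/C$ is nonincreasing in $C$. Hence, for $\theta\ge1$,

$$\Phi(C,\theta h)\le\theta\,\Phi(C,h),\qquad \Phi(\theta C,h)\le\sqrt\theta\,\Phi(C,h).\tag{3.2}$$

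All implied constants below are absolute.

**Theorem 3.2.** *Let $C\ge1$ and $n\ge2$ be integers, let $R\ge1$, and put $h=\log_2(2\min\{n,CR\})$. Then*

$$\pi(C,n,R)=\Theta\big(\Phi(C,h)/C\big).$$

*Moreover, given any line assignment and rational feasible allocation $x$ of a $(C,n,R)$-instance, a randomized polynomial-time algorithm returns a feasible integral allocation on the same lines with expected reward at least $\big(1-O(\Phi(C,h)/C)\big)V(x)$.*

*Proof.* By (3.2), $\Phi(C_b,h)/C_b\le\Phi(C,h)/C$ whenever $C_b\ge C$. The algorithm is therefore given by Theorem 5.4 if $n\le CR$, and by Theorem 6.1 otherwise. The lower bound is Theorem B.2. ∎

### 3.1 Discussion of Model Settings

The algorithm does not change the lines, so it preserves any number of resource constraints. A planner may solve the model with continuous passengers and round afterwards. This is consistent with the $1-1/e$ hardness of LPRC, which concerns the choice of lines.

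The upper bound also holds if an OD pair has several options on the same bus. We use this in Section 6.3. The lower bound uses at most one option per bus, as LPRC requires.

We have not optimized constants. The theorem identifies the order of the loss and is not numerically informative at capacities such as 30 or 50.

## 4 Rounding without Capacity Limits

Let $x\in\mathbb Q_{\ge0}^U$, where the set $U$ of variables is partitioned into *classes*. In our application the classes are the OD pairs.

A *track* $\tau$ consists of arcs $1,\dots,n_\tau$, a positive *width* $k_\tau$, a subset $U_\tau\subseteq U$, and a nonempty interval of arcs for each $u\in U_\tau$. A variable may appear on several tracks, provided that

$$\sum_{\tau:\,u\in U_\tau}\frac1{k_\tau}<\frac1{32}\qquad\forall u\in U.\tag{4.1}$$

The *load* of an arc is the sum of the variables whose intervals contain it. The interval $[e,e']$ has two *ends*, located at $e-\frac12$ and $e'+\frac12$. Ends are counted with multiplicity. An end is *live* while its variable is not an integer.

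**Algorithm Overview:** We move $x$ randomly while holding the load fixed at selected arcs, called *checkpoints*. We also hold fixed the load that passes from one checkpoint to the next. As variables become integral, checkpoints are deleted so that a direction of movement always remains.

**Algorithm CP**

**Input:** A vector $x$, classes, and tracks satisfying (4.1).

**Output:** A random integer vector $X$.

**Steps:** Initially every arc is a checkpoint. Positions $0$ and $n_\tau+1$ are permanent sentinels. A *gap* is the open range between two neighboring checkpoints or sentinels. Repeat the following while some variable is fractional.

1. (Refresh) For each track $\tau$, let $s_\tau$ be its number of checkpoints and $f_\tau$ its number of fractional variables. If $s_\tau>8f_\tau/k_\tau$, *refresh* the track: as long as some checkpoint can be deleted so that the resulting gap has at most $k_\tau$ live ends, delete it.
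2. (Direction) Find $\delta\ne0$, supported on the fractional variables, whose sum is zero over each of the following sets:
   - each class with at least two fractional variables;
   - for each checkpoint, the variables whose intervals contain it;
   - for each two consecutive checkpoints, the variables whose intervals contain both.
3. (Move) Let $\alpha^+,\alpha^->0$ be the smallest step lengths at which a fractional variable becomes integral in directions $\delta$ and $-\delta$. Move to $x+\alpha^+\delta$ with probability $\alpha^-/(\alpha^++\alpha^-)$, and to $x-\alpha^-\delta$ otherwise.

Initially no gap contains an arc, and integral variables never move. Hence the following holds throughout:

$$\text{every gap of track $\tau$ that contains an arc has at most $k_\tau$ live ends.}\tag{4.2}$$

**Lemma 4.1.** *Algorithm CP runs in polynomial time and refreshes track $\tau$ at most $H_\tau:=\lfloor\log_2n_\tau\rfloor+1$ times. Its output satisfies $X_u\in\{\lfloor x_u\rfloor,\lceil x_u\rceil\}$ and $\mathbb E[X]=x$. The sum of $X$ over a class is at most the ceiling of the sum of $x$ over that class.*

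*Proof.* After a refresh, each remaining checkpoint has more than $k_\tau$ live ends in its two adjacent gaps. There are $2f_\tau$ live ends and each is counted at most twice, so at most $4f_\tau/k_\tau$ checkpoints remain. A refresh therefore at least halves the number of checkpoints, which gives the bound $H_\tau$.

Let $F>0$ be the number of fractional variables. In Step 2 the classes impose at most $F/2$ equations. By (4.1), the tracks impose at most

$$\sum_\tau2s_\tau\le16\sum_\tau f_\tau/k_\tau<F/2$$

equations. Thus $\delta$ exists. Each iteration makes a variable integral, so there are at most $|U|$ iterations. We can take $\delta$ integral and of polynomial size, since the equations have coefficients in $\{0,1\}$. A move multiplies the common denominator of $x$ by at most one entry of $\delta$, so all numbers keep polynomial size.

Each move has mean zero, and no variable passes an integer. A class keeps its sum until at most one of its variables is fractional, and that variable is then rounded up or down. ∎

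A random variable $Y$ is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\lambda Y)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. By the Azuma–Hoeffding inequality, a sum of $N$ martingale differences bounded in absolute value by $k$ is $k\sqrt N$-sub-Gaussian.

Fix a track and omit its index. Let $\Delta(e)$ be the final load of arc $e$ minus its initial load. Let $\nu(e)$ be the number of intervals containing $e$, and let $\nu(e,e')$ be the number of ends between $e$ and $e'$.

**Lemma 4.2.** *For all arcs $e$ and $e'$:*

*(a) $|\Delta(e)|\le kH$;*

*(b) $\Delta(e)$ is $k\sqrt{\min\{H,\nu(e)\}}$-sub-Gaussian;*

*(c) $\Delta(e)-\Delta(e')$ is $2k\sqrt{\nu(e,e')}$-sub-Gaussian.*

*Proof.* While $e$ is a checkpoint, let $S$ be the set of variables whose intervals contain $e$. Afterwards, let $S$ be the set of variables whose intervals contain both boundaries of the gap of $e$. This set is empty if a boundary is a sentinel. Each move preserves the sum over the current $S$.

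The set $S$ can only shrink, and only during a refresh. It therefore changes in at most $N=\min\{H,\nu(e)\}$ iterations. Before its first change, the load of $e$ is constant.

A variable outside $S$ whose interval contains $e$ has an end in the gap of $e$. By (4.2), at most $k$ such variables are fractional. Hence the load of $e$ changes by at most $k$ in total over any period in which $S$ is fixed. The times at which $S$ changes are bounded stopping times, and the load is a martingale. By optional stopping, $\Delta(e)$ is a sum of $N$ martingale differences bounded by $k$, some possibly zero. This proves (a) and (b).

For (c), let $e<e'$. The load of $e$ minus the load of $e'$ is a signed sum over the ends between them, with sign $+$ for right ends and $-$ for left ends. Let $Q$ consist of those ends in this sum that do not lie between two checkpoints in $[e,e']$. The other ends contribute a difference of two checkpoint loads, which a move preserves.

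The set $Q$ starts empty and can only grow, so it changes at most $\nu(e,e')$ times. Each of its ends lies in a gap containing $e$ or $e'$, so it has at most $2k$ live ends. The same stopping argument gives (c). ∎

These bounds control the largest error in a range of arcs. The proof is a standard chaining argument and appears in Appendix A.

**Lemma 4.3.** *There is an absolute constant $\gamma\ge1$ with the following property. Let $1\le r\le\mu$, and suppose every $\Delta(e)$ is $k\sqrt r$-sub-Gaussian. Let $W$ be a nonempty interval of arcs with at most $\mu$ ends between its first and last arc. If $q\ge\max\{4,\log_2(2\mu/r)\}$ and $t=\gamma k\sqrt{qr}$, then*

$$\mathbb E\Big[\max_{e\in W}(\Delta(e)-t)^+\Big]\le2^{-q}\,t.$$

## 5 Rounding with Capacity Limits

We first round half-integral allocations and then repeat this step once per binary digit.

### 5.1 A Halving Algorithm

Let $z$ be an integral allocation that is feasible for capacities $2C_b$ and demands $2d_p$. We build variables and tracks for each bus separately. When a single bus is under discussion in this section, $C$ and $n$ denote its capacity and number of arcs, and $H=\lfloor\log_2n\rfloor+1$.

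**Short lines ($n\le C$).** Each option $a$ gives one variable of value $z_a/2$. These variables lie on one track of width 64, with intervals $I_a$.

**Long lines ($n>C$).** Replace each option $a$ by $z_a$ *riders* with the same interval, reward and OD pair. Add dummy riders of reward zero on single arcs until exactly $2C$ riders occupy every arc. Each rider $u$ is a variable of value $\frac12$, and $I_u$ denotes its interval.

Order the riders by their first arcs, breaking ties in a fixed way. The *rank* of $u$ at $e\in I_u$ is $2C$ minus the number of earlier riders on $e$. Thus the ranks on an arc are $1,\dots,2C$, and the last rider to board has rank 1. An earlier rider present at $e$ is present on every arc from the first arc of $u$ to $e$. Hence the rank of $u$ is nondecreasing along $I_u$.

Let $r_0=2^J$ be the smallest power of two that is at least $\min\{128H,C\}$. Then $r_0<2C$. Put $r_j=r_0/2^j$ for $0\le j\le J$, and $r_{-1}=2C$. A rider is in *layer $j$* at an arc if its rank there lies in $(r_j,r_{j-1}]$.

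The arcs on which a rider is in layer $j$ form an interval. The nonempty intervals of this kind define track $j$, which has width $k_j=64(j+1)^2$. Condition (4.1) holds because $\sum_{j\ge0}(j+1)^{-2}<2$.

**Algorithm HV**

**Input:** An integral allocation $z$ that is feasible for capacities $2C_b$ and demands $2d_p$.

**Output:** A random integral allocation $\xi$ that is feasible for $C_b$ and $d_p$.

**Steps:**

1. (Construction) Build the tracks above. The variables of each OD pair form one class, and each dummy rider forms its own class.
2. (Rounding) Run Algorithm CP on all buses together. Let $\widehat x_a$ be the sum of the rounded variables that come from option $a$.
3. (Overload Removal) For each bus $b$, maximize $V_b(\xi)$ subject to its capacity constraints and $0\le\xi_a\le\widehat x_a$. Return an optimal vertex.

By Lemma 4.1, $\widehat x$ respects the demands. The capacity matrix in Step 3 has consecutive ones in each column and is totally unimodular (Fulkerson and Gross 1965), so $\xi$ is integral. A long line has at most $2n^2$ riders, so the running time is polynomial.

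To bound the reward, it suffices to exhibit a good fractional solution of the program in Step 3. The next two lemmas do this for a long line. Let $\Delta_j$ denote the load error on track $j$.

**Lemma 5.1.** *For every $j\in\{0,\dots,J\}$ and every arc $e$, the error $\Delta_j(e)$ is at most $r_j/2$ and is $k_j\sqrt{r_j}$-sub-Gaussian.*

*Proof.* Exactly $r_{j-1}-r_j$ intervals of track $j$ contain $e$, and each variable changes by $\pm\frac12$. If $j\ge1$ or $r_0\ge C$, this number is at most $r_j$. The first claim follows, and Lemma 4.2(b) gives the second. Otherwise $j=0$ and $r_0\ge128H$, and the claims follow from Lemma 4.2(a) and (b) with $k_0=64$. ∎

Define

$$q_j=\log_2(32C/r_j),\qquad t_j=\gamma k_j\sqrt{q_jr_j},\qquad T=\sum_{j=0}^Jt_j.$$

Let $W_j(u)$ be the initial segment of $I_u$ on which $u$ has rank at most $r_j$. On these arcs, $u$ absorbs a share of the error of layer $j$. Put

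$$g_{u,j}=\frac2{r_j}\max_{e\in W_j(u)}(\Delta_j(e)-t_j)^+,\qquad y_u=X_u\prod_{j=0}^J(1-g_{u,j}),$$

where $g_{u,j}=0$ if $W_j(u)$ is empty. Lemma 5.1 gives $0\le g_{u,j}\le1$.

**Lemma 5.2.** *The vector $y$ has the following properties:*

*(1) $\sum_{u:\,e\in I_u}y_u\le C+T+1$ for every arc $e$;*

*(2) $\mathbb E[y_u]\ge\frac12\big(1-\frac T{8C}\big)$ for every rider $u$.*

*Proof.* Fix $e$. For $-1\le j\le J$, let $\Lambda_j$ be the sum of $X_u\prod_{i>j}(1-g_{u,i})$ over the riders of rank at most $r_j$ at $e$. We show by downward induction that

$$\Lambda_j\le\frac{r_j}2+B_j,\qquad\text{where }B_j=\frac12+\sum_{i>j}t_i.$$

For $j=J$ this says $\Lambda_J\le1$, which holds because $r_J=1$. Assume it for some $j\ge0$, and put $o=(\Delta_j(e)-t_j)^+\le r_j/2$. Every rider counted in $\Lambda_j$ has $e\in W_j(u)$, and so has $g_{u,j}\ge2o/r_j$. The riders in layer $j$ contribute at most their rounded load. Therefore

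$$\begin{aligned}\Lambda_{j-1}&\le\frac{r_{j-1}-r_j}2+\Delta_j(e)+\Big(1-\frac{2o}{r_j}\Big)\Big(\frac{r_j}2+B_j\Big)\\&\le\frac{r_{j-1}}2+\Delta_j(e)-o+B_j\ \le\ \frac{r_{j-1}}2+B_{j-1}.\end{aligned}$$

The case $j=-1$ gives (1).

For (2), fix $u$ and $j$ with $W_j(u)\ne\emptyset$. A rider in layer $j$ at an arc of $W_j(u)$ has larger rank than $u$ there. It is therefore earlier than $u$ and occupies the first arc of $u$. So at most $2C$ intervals of track $j$ meet $W_j(u)$, however long this segment is, and at most $4C$ ends lie between its first and last arc.

Apply Lemma 4.3 with $\mu=4C$, $r=r_j$ and $q=q_j$. Its conditions hold by Lemma 5.1 and $r_j<2C$. We obtain

$$\mathbb E[g_{u,j}]\le\frac2{r_j}\cdot\frac{r_j}{32C}\cdot t_j=\frac{t_j}{16C}.$$

Since $X_u\in\{0,1\}$, we have $y_u\ge X_u-\sum_jg_{u,j}$. Taking expectations proves (2). ∎

**Theorem 5.3.** *There is an absolute constant $c$ such that the output of Algorithm HV satisfies, for every bus $b$,*

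$$\mathbb E[V_b(\xi)]\ge\Big(1-c\,\frac{\Phi(C_b,\log_22n_b)}{C_b}\Big)\frac{V_b(z)}2.$$

*Proof.* Since $H\le\log_22n$, it suffices to prove the bound with $\Phi(C,H)$.

Suppose the line is short. By Lemma 4.2(a), the vector $\frac C{C+64H}\widehat x$ is feasible in Step 3. As $\mathbb E[\widehat x]=z/2$, the relative loss is at most $64H/C$. From $C\ge n\ge2^{H-1}$ we get $H\le C$ and $1+\ln(C/H)=\Omega(H)$. Hence $H=O(\Phi(C,H))$.

Suppose the line is long. Discard the dummy riders, and sum $\frac C{C+T+1}\,y_u$ over the riders of each option. By Lemma 5.2, the resulting vector is feasible in Step 3, and its expected relative loss is at most

$$\frac{T+1}C+\frac T{8C}\le\frac{3T}C.$$

It remains to bound $T$. Put $\bar h=\min\{H,C\}$, so that $\bar h\le r_0\le256\bar h$. Since $q_j=q_0+j\le(j+1)q_0$,

$$T\le64\gamma\sqrt{q_0r_0}\sum_{j\ge0}(j+1)^{5/2}2^{-j/2}=O\Big(\sqrt{\bar h\,(1+\ln(C/\bar h))}\Big).$$

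Because $C<n$, we also have $1+\ln(C/\bar h)\le1+\ln C\le\min\{C,H+1\}\le2\bar h$. Thus $T=O(\bar h)$ as well, and $T=O(\Phi(C,H))$. ∎

### 5.2 General Fractional Allocations

**Theorem 5.4.** *Given a rational feasible allocation $x$, one can compute in randomized polynomial time a feasible integral allocation $\xi$ such that, for every bus $b$,*

$$\mathbb E[V_b(\xi)]\ge\Big(1-O\Big(\frac{\Phi(C_b,\log_22n_b)}{C_b}\Big)\Big)V_b(x).$$

*Proof.* Let $L\ge0$ be the smallest integer with $2^Lx_a\ge\max_bC_b$ for every positive $x_a$. It is polynomial in the input size. The vector $z^{(L)}=\lfloor2^Lx\rfloor$ is feasible for capacities $2^LC_b$ and demands $2^Ld_p$. It satisfies $V_b(z^{(L)})\ge(1-1/C_b)2^LV_b(x)$.

For $i=L-1,\dots,0$, obtain $z^{(i)}$ from $z^{(i+1)}$ by Algorithm HV with target capacities $2^iC_b$ and demands $2^id_p$. Return $\xi=z^{(0)}$. By Theorem 5.3 and (3.2), conditional on $z^{(i+1)}$, the expected relative loss of bus $b$ at stage $i$ is at most

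$$\epsilon_i=c\,2^{-i/2}\,\Phi(C_b,\log_22n_b)/C_b.$$

The result follows from $\prod_i(1-\epsilon_i)^+\ge1-\sum_i\epsilon_i$ and $\Phi\ge1$. ∎

The guarantee holds bus by bus. In a heterogeneous fleet, small vehicles do not weaken the bound for large ones.

## 6 Extensions

### 6.1 Bounded Reward Spread

When rewards are comparable, a long line can be cut cheaply into short ones. Chuzhoy et al. (2006) use a division into blocks for a similar purpose.

**Theorem 6.1.** *Suppose all capacities are at least $C$ and the rewards on each bus are within a factor $R$ of each other. Then a rational feasible allocation $x$ can be rounded in randomized polynomial time with expected relative loss $O(\Phi(C,\log_22CR)/C)$.*

*Proof.* Fix a bus $b$. Let $\beta_e$ be the sum of $x_a$ over its options with first arc $e$, and let $\beta=\sum_e\beta_e$. Divide the line greedily into *sections*. A section that begins at arc $s$ ends at the last arc $s'\ge s$ with $\sum_{s<e\le s'}\beta_e\le C_b/C$. Number the sections $0,\dots,\sigma$. By maximality, $\beta\ge\sigma C_b/C$.

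An option that meets a section either contains its first arc or begins later within it. These options have total mass at most $(1+1/C)C_b$. Now regard each section as a single arc, occupied by every option that meets it. Then $x/(1+1/C)$ is feasible for the new line, and every allocation feasible for the new line is feasible for the original one.

Put $N=\lceil C^2R\rceil$. Delete every option that contains the first original arc of one of the sections $N,2N,\dots$. The deleted mass is at most

$$C_b\,\sigma/N\le\beta C/N\le\beta/(CR),$$

so the deleted reward is at most $V_b(x)/C$. Every remaining option lies within one run of sections $iN,\dots,(i+1)N-1$. Treat each run as a separate bus of capacity $C_b$.

Do this for all buses and apply Theorem 5.4. The relative loss is at most $2/C+O(\Phi(C,\log_22N)/C)$. Since $\log_22N\le2\log_22CR$, the claim follows from (3.2). ∎

### 6.2 High-Cost Lines

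Jiang et al. (2023) handle expensive lines by enumerating their assignments and rounding with ratio $1-1/e$. Theorem 3.2 makes this step nearly lossless for large capacities.

**Corollary 6.2.** *Fix $K$ and $\delta>0$, and suppose every line uses more than a $\delta$ fraction of some resource. Then LPRC on $(C,n,R)$-instances has a randomized polynomial-time algorithm with expected ratio $1-O(\Phi(C,h)/C)$, where $h$ is as in Theorem 3.2.*

*Proof.* At most $K/\delta$ buses can operate, so there are polynomially many feasible line assignments. Maximize $V$ subject to (3.1) for each of them. The best value is $\mathrm{OPT}_f$. Round the corresponding solution by Theorem 3.2. ∎

### 6.3 Throughput Maximization

Here jobs are scheduled without preemption on $m$ identical machines, and the objective is the total weight of the completed jobs. The admissible intervals of a job are either listed explicitly or specified by a release time, a deadline and a processing time, written in binary.

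**Corollary 6.3.** *If the weights are within a factor $R$ of each other, a randomized polynomial-time algorithm achieves the expected ratio $1-O(\Phi(m,\log_22mR)/m)$. For $m\ge2$ and unweighted jobs, or more generally $R\le m^{O(1)}$, the ratio is $1-O(\log m/m)$.*

**Approach:** The machines become the seats of a single bus of capacity $m$. Appendix C gives the details.

## 7 Conclusion

We have determined the worst-case cost of indivisible passengers in LPRC, up to an absolute constant, for every capacity, line length and reward spread. For ridership it is $\Theta(\log C/C)$, and a polynomial-time rounding attains this without changing the lines.

Our lower bound compares integral with fractional allocations and is not a computational hardness result. It remains open whether ridership on fixed lines can be approximated within $1-o(\log C/C)$ of the integral optimum. It would also be useful to find constants that are informative at the capacities of ordinary buses.

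## Appendix

## A Proof of Lemma 4.3

A $\sigma$-sub-Gaussian variable has $L^q$ norm at most $c_0\sigma\sqrt q$ for an absolute constant $c_0$. The largest absolute value among $N$ such variables therefore has $L^q$ norm at most $N^{1/q}c_0\sigma\sqrt q$.

For $e\in W$, let $\mathrm{pos}(e)\in[0,\mu]$ be the number of ends between the first arc of $W$ and $e$. For $\ell\ge0$, partition $W$ by the value of $\lfloor2^\ell\,\mathrm{pos}(e)/r\rfloor$, and let $e_\ell$ be the first arc in the part containing $e$. These partitions are nested. Partition $\ell$ has at most $2^\ell\mu/r+1\le2^{\ell+q}$ parts.

The arc $e_\ell$ determines $e_{\ell-1}$, and at most $2^{1-\ell}r$ ends separate them. For large $\ell$, no end separates $e_\ell$ from $e$. Hence

$$\Delta(e)=\Delta(e_0)+\sum_{\ell\ge1}\big(\Delta(e_\ell)-\Delta(e_{\ell-1})\big).$$

Let $Z=\max_{e\in W}|\Delta(e)|$. By Lemma 4.2(c) and $q\ge4$,

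$$\|Z\|_q\le2c_0k\sqrt{qr}+\sum_{\ell\ge1}2^{1+\ell/4}\cdot2c_0k\sqrt{q\,2^{1-\ell}r}\le\frac\gamma2k\sqrt{qr}=\frac t2$$

for a suitable absolute constant $\gamma$. Since $(Z-t)^+\le Z^q/t^{q-1}$, we get $\mathbb E(Z-t)^+\le2^{-q}t$. ∎

## B Tightness of the Bound

Every instance in this appendix has two buses of capacity $C$, one candidate line per bus, and no line costs.

Let $g$ be even with $2\le g\le C$, and put $N=2^g$. In the *tree instance of depth $g$*, the arcs of each line are indexed by the words $w\in\{1,2\}^g$ in lexicographic order. Let $|w|_b$ be the number of letters of $w$ equal to $b$. There are three kinds of passengers.

- For each word $u$ of length less than $g$, one *flexible* passenger may use either bus. On bus $b$, this passenger occupies the arcs with prefix $ub$.
- For each bus $b$ and word $w$, there are $\lfloor(g-|w|_b)/2\rfloor$ *local* passengers, who can use only arc $w$ of bus $b$.
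- For each bus, there are $C-g/2$ *through* passengers, who can use only that bus and occupy its whole line.

Splitting every flexible passenger equally puts a flexible load of $|w|_b/2$ on arc $w$ of bus $b$. Hence a feasible fractional allocation serves all demand.

**Lemma B.1.** *Take a feasible integral allocation, and assign each unserved passenger to one of its options arbitrarily. Let $S(w)$ be the number of flexible passengers, served or not, who occupy an arc indexed by $w$. Then:*

*(1) for uniformly random $w$, the variable $S(w)$ is binomial with parameters $g$ and $1/2$;*

*(2) at least $S(w)-g/2-1$ unserved passengers occupy an arc indexed by $w$.*

*Proof.* The passenger of a word $u$ contributes to $S(w)$ exactly when $u$ is a prefix of $w$ and the next letter of $w$ equals that passenger's bus. Given the preceding letters, each letter of $w$ has this property with probability $1/2$. This proves (1).

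The two arcs indexed by $w$ carry $2C-g$ through passengers, at least $g/2-1$ local passengers, and $S(w)$ flexible passengers. At most $2C$ of these are served. This proves (2). ∎

We use the following binomial estimate (Matoušek and Vondrák 2008, Section 7.3). If $g$ is even, $S$ is binomial with parameters $g$ and $1/2$, and $\sigma\in[0,g/8]$ is an integer, then

$$\Pr(S\ge g/2+\sigma)\ge\tfrac1{15}\exp(-16\sigma^2/g).\tag{B.1}$$

**Theorem B.2.** *With the notation of Theorem 3.2, $\pi(C,n,R)=\Omega(\Phi(C,h)/C)$.*

*Proof.* We begin with a small instance with unit rewards. Bus 1 has two arcs and bus 2 has one. There are $C$ passengers who need both arcs of bus 1, and $C-1$ who need bus 2. For $i=1,2$, one further passenger may use either arc $i$ of bus 1 or bus 2.

These $2C+1$ passengers cannot all be served integrally. Fractionally, we can serve $2C+\frac12$ by splitting the last two equally and giving up half a passenger of the first kind. Thus

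$$\pi(C,n,R)\ge1/(4C+1).$$

This proves the theorem whenever $h$ or $C$ is at most an absolute constant. From now on, both are sufficiently large.

*Case 1: $\min\{n,R\}\le C^2$.* Here $h\le3\log_2(2\min\{n,C\})$. Let $g$ be the largest even integer with $4^g\le\min\{n,C\}$, so that $g=\Omega(h)$. Take the tree instance of depth $g$ with unit rewards. It has at most $2C+2^g(1+g/2)\le3C$ passengers.

By Lemma B.1(1), some word has $S(w)=g$. So every integral allocation leaves at least $g/2-1$ passengers unserved. The relative loss is $\Omega(h/C)$, and $h\ge\Phi(C,h)$.

*Case 2: $\min\{n,R\}>C^2$.* Let $g$ be the largest even integer not exceeding $\min\{C,\log_2n,\log_2R\}$. For large $C$ we have $g\ge\log_2C$ and $\min\{h,C\}\le3g$. Put $\alpha=C/g\ge1$.

In the tree instance of depth $g$, give flexible and local passengers a reward of $\alpha$ per arc, and through passengers a reward of $1$ per arc. Since $N\ge C\ge\alpha$, all rewards lie in $[\alpha,\alpha N]$. As $N\le\min\{n,R\}$, this is a $(C,n,R)$-instance. Each passenger has the same reward on all of its options, and serving everyone yields

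$$\mathrm{OPT}_f\le2CN+\alpha gN=3CN.$$

Consider an integral allocation that leaves $t$ through passengers unserved. By Lemma B.1(2), it loses a reward of at least

$$Nt+\alpha\sum_w\big(S(w)-g/2-1-t\big)^+.\tag{B.2}$$

Let $\sigma=\big\lfloor\frac18\sqrt{g(1+\ln\alpha)}\big\rfloor$. Since $1+\ln\alpha\le\ln C\le g$, we have $\sigma\le g/8$. By (B.1),

$$\Pr\big(S(w)\ge g/2+\sigma\big)\ge\tfrac1{15}\exp\big(-(1+\ln\alpha)/4\big)\ge\frac1{20\alpha}.$$

Hence (B.2) is at least

$$N\Big(t+\tfrac1{20}(\sigma-1-t)^+\Big)\ge\frac{N(\sigma-1)}{20}.$$

The relative loss is therefore at least $(\sigma-1)/(60C)$, which is $\Omega(\Phi(C,g)/C)$ because $g$ is large. Finally, $\Phi(C,h)=\Phi(C,\min\{h,C\})\le3\Phi(C,g)$ by (3.2). ∎

## C Proof of Corollary 6.3

Suppose first that the intervals are listed. Create one bus of capacity $m$ whose arcs are the time segments between consecutive interval endpoints. Each job is an OD pair of demand one, with one option per admissible interval. Maximizing $V$ subject to (3.1) relaxes the scheduling problem. Round an optimal solution by Theorem 6.1. At most $m$ selected intervals contain any time point, so the greedy coloring of interval graphs assigns them to $m$ machines.

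For time windows, it suffices to find a nearly optimal fractional solution with polynomial support. Discard the jobs that do not fit in their windows, and let $N$ be the number remaining. We may assume $m\le N$, since otherwise every job can have its own machine. We may also assume $m\ge3$.

A *pattern* $P$ is a sequence of at most $N$ disjoint admissible job executions, in which a job may repeat. Let $\mu_j(P)$ be the multiplicity of job $j$ in $P$, and let $v_j$ be its weight. The following program is a relaxation:

$$\max\sum_{P}\lambda_P\sum_jv_j\mu_j(P)\quad\text{s.t.}\quad\sum_P\lambda_P\le m,\quad\sum_P\mu_j(P)\lambda_P\le1\ \ \forall j,\quad\lambda\ge0.$$

Its dual minimizes $m\rho+\sum_jw_j$ over $\rho,w\ge0$, subject to $\rho\ge\sum_j(v_j-w_j)\mu_j(P)$ for all $P$.

Put $\epsilon=1/m$. The right-hand side can be maximized within a factor $1-\epsilon$ in polynomial time. Keep only the jobs with positive profit $v_j-w_j$, and round these profits down to multiples of $\epsilon/N$ times the largest one. A dynamic program then stores the earliest completion time for each number of executions and each rounded total profit. No further state is needed, because jobs may repeat.

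If the resulting pattern does not violate its dual constraint, then $(\rho/(1-\epsilon),w)$ is dual feasible. The ellipsoid method with this approximate separation oracle, as in Fleischer et al. (2011), yields in polynomial time a primal solution with polynomial support and at least $1-2\epsilon$ times the optimal value.

For each execution $a$ that occurs in this solution, let $x_a$ be the sum of $\lambda_P$ over the patterns containing it. Then $x$ satisfies (3.1) for an explicit list of intervals, and we round it as above. The additional loss $2/m$ is absorbed because $\Phi\ge1$. ∎
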